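\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{fact}{Fact}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\textbf{The optimal rate of splitting methods\\ with prior information}}
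\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deviations are added to splitting methods so that knowledge about a family of problems can be used to solve its members faster. We determine how much faster this can be when the knowledge is a bounded convex set $K$ that contains a fixed point. For every such set in a Hilbert space, the optimal exponent of the fixed-point residual is $1/2+1/p$, where $p\in[0,2]$ is the growth exponent of the sequential fat-shattering dimension of $K$. The known optimal rate $1/k$ is the extreme case $p=2$. For ellipsoids, boxes, weighted $\ell_p$ balls and all other separable bodies, we give a formula for the complexity that is exact up to absolute constants, in every dimension and at every accuracy. On the $\ell_1$ ball the rate is $k^{-3/2}$. The upper bounds hold for frugal forward-backward splittings with any number of operators, and the lower bounds hold already for the Douglas--Rachford operator. In contrast, deviations that obey the usual norm inequality cannot improve on $k^{-1/2}$, even when the solution is known.
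\end{abstract}

\section{Introduction}
Let $\mathcal H$ be a real Hilbert space. We study the problem of finding $x\in\mathcal H$ with
\begin{equation}\label{ABC}
0\in\sum_{i=1}^nF_i(x)+\sum_{j=1}^mB_j(x),
\end{equation}
where each $F_i$ is maximally monotone and each $B_j$ is $\frac1{L_j}$-cocoercive. Frugal splitting methods with minimal lifting \cite{Ryu,MT,MBG} solve \eqref{ABC} by sweeps that call every operator once. The averaged ones were characterized by \AA kerman et al.\ \cite{Anton}. In all of them a sweep evaluates a firmly nonexpansive \emph{residual} $R$ on $\X=\mathcal H^{n-1}$, whose zeros encode the solutions. If a zero lies within distance $D$ of the starting point, Halpern's iteration \cite{Halpern} reaches $\|R(z)\|\le D/k$ in $k$ sweeps \cite{Lieder,Kim}. With no further information, this is optimal \cite{PR}.

In applications one often solves many related problems, so further information is available. Deviations \cite{Sadeghi,Ban} were introduced as a safe way to use it. Fu, Zheng, Dong, Qin and Zhao \cite{Fu} added deviations to the framework of \cite{Anton}. For $m=0$ their scheme reads
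\begin{equation}\label{dev}
\begin{gathered}
z^{k+1}=z^k-2\gamma_kR(z^k+v^k),\qquad v^0=0,\\
\frac{\gamma_{k+1}}{1-\gamma_{k+1}}\|v^{k+1}\|^2\le\xi_kl_k^2,\qquad
l_k^2=\frac{1-\gamma_k}{\gamma_k}\Big\|z^{k+1}-z^k+\frac{\gamma_k}{1-\gamma_k}v^k\Big\|^2,
\end{gathered}
\end{equation}
with $\gamma_k\in[\eta,1-\eta]$ and $\xi_k\in[0,1-\eta]$ for some $\eta>0$. They proved weak convergence for all admissible deviations. In their experiments, deviations chosen by a neural network saved between about $4\%$ and $40\%$ of the iterations. Learned warm starts \cite{Samb} and learned summable perturbations \cite{MB} serve the same purpose. These works leave open how large the gain can be, and which property of the family of problems decides it.

We answer both questions for information about the location of the solutions. Let $K\subseteq\X$ be a bounded closed convex set that is known to contain a zero of $R$. Let $\N(K,\eps)$ be the least number of sweeps with which a deterministic method can guarantee $\|R(z)\|\le\eps$. We prove the following.
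\begin{itemize}
\item[(A)] For \emph{every} such $K$,
\[
\limsup_{\eps\to0}\frac{\log\N(K,\eps)}{\log(1/\eps)}=\frac{2p}{p+2},
\]
where $p\in[0,2]$ is the exponent of the sequential fat-shattering dimension of $K$, a quantity from online learning \cite{RST} (Theorem \ref{thmA}). In terms of rates, the optimal exponent is $1/2+1/p$. So prior information gives a polynomial gain over Halpern's iteration exactly when $p<2$.
\item[(B)] If $K=\{z:\sum_i\varphi_i(|z_i|)\le1\}$ with convex $\varphi_i$, then, up to absolute constants,
\[
\N(K,\eps)\asymp\min\Big\{k\ge1:\ \sup_{z\in K}\sum_i\log\Big(1+\frac{z_i^2}{k\eps^2}\Big)\le k\Big\}
\]
(Theorem \ref{thmB}).
\item[(C)] The scheme \eqref{dev} cannot realize any of this gain. It needs order $\eps^{-2}$ sweeps on a problem in the plane, however the deviations are chosen (Proposition \ref{barrier}).
\end{itemize}

The closest earlier results concern convex minimization over sets smaller than the Euclidean ball, a problem posed by Guzm\'an \cite{Guz} in the oracle model of \cite{NY}. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM} solved its Lipschitz case for $\ell_p$ balls up to logarithms, and an efficient algorithm was given in \cite{MG}. Loginov et al.\ \cite{Log} treated smooth minimization, and the gap function of monotone variational inequalities, on the $\ell_1$ ball. For general sets, \cite{BGMM} bounds the optimization error from above through the sequential fat-shattering dimension, with rates no faster than $1/k$. The oracle lower bound used there \cite{SS} involves the ordinary fat-shattering dimension. Our proof of (A) needs a lower bound by the sequential dimension and an upper bound that stays sharp for $p<1$. As a by-product, it determines the exponent of Euclidean-Lipschitz convex minimization on every convex set (Corollary \ref{cvx}). We are not aware of an earlier characterization of this kind for either problem.

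There are three main tools. The first is a reduction showing that residual $\eps$ costs $k$ sweeps plus a cutting-plane game with the much larger margin $\sqrt k\,\eps$. The second is a dimension-free cutting-plane rule defined by martingales. The third turns a resisting oracle for a maximum of affine functions into a firmly nonexpansive operator. Throughout we count only sweeps. Our algorithm stores all answers, and we make no claim about the cost of its auxiliary computations.

Section 2 fixes the model and collects known facts. Section 3 contains the algorithm, its analysis and the lower bounds. Section 4 gives applications, including the portfolio problem of \cite{Fu}.

\section{Preliminaries}
Throughout, $\X$ is a nonzero real Hilbert space with closed unit ball $\B$, and $K\subseteq\X$ is nonempty, bounded, closed and convex. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $x\otimes x$ for the operator $\ip{x}{\cdot}x$. The letter $c$ denotes positive absolute constants that may change from line to line. The Gaussian width of $U\subseteq\X$ is $w(U)=\sup\E\max_{z\in U'}\ip{G}{z}$, where $U'$ runs over the finite subsets of $U$ and $G$ is a standard Gaussian vector in the span of $U'$.

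An operator $R:\X\to\X$ is \emph{firmly nonexpansive} if $\ip{Ry-Ry'}{y-y'}\ge\|Ry-Ry'\|^2$ for all $y,y'$. Equivalently, the set of pairs $(y-Ry,Ry)$ is monotone.

We recall how such operators arise from \eqref{ABC} for $n\ge2$. Let $e$ denote a vector of ones. Let $M\in\mathbb R^{n\times(n-1)}$, a causal pair $C,Q^\top\in\mathbb R^{n\times m}$ in the sense of \cite{Anton}, and a symmetric $S\in\mathbb R^{n\times n}$ satisfy
\begin{gather*}
\ker M^\top=\mathbb Re,\qquad C^\top e=Qe=e,\qquad e^\top Se=0,\\
S\succeq MM^\top+\tfrac12(C^\top-Q)^\top\diag(L_1,\dots,L_m)(C^\top-Q).
\end{gather*}
Let $S_0$ be the lower triangular matrix with $S_0+S_0^\top=S$. Matrices act blockwise on powers of $\mathcal H$. A \emph{sweep} at $z\in\mathcal H^{n-1}$ solves the triangular system
\begin{equation}\label{sweep}
Mz\in\mathbf F(\mathbf x)+C\,\mathbf B(Q\mathbf x)+S_0\mathbf x
\end{equation}
for $\mathbf x\in\mathcal H^n$, where $\mathbf F=F_1\times\dots\times F_n$ and $\mathbf B=B_1\times\dots\times B_m$. It uses one resolvent of each $F_i$ and one value of each $B_j$.

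\begin{fact}[\cite{Anton}; see also \cite{Fu}]\label{res}
The residual $R(z)=\frac12M^\top\mathbf x$ is firmly nonexpansive. It has a zero if and only if \eqref{ABC} has a solution, and at a zero $x_1=\dots=x_n$ is a solution.
\end{fact}

Every vector orthogonal to $e$ lies in the range of $M$, and $S_0^\top e$ is such a vector. Hence $\|R(z)\|$ bounds, up to a factor depending only on the matrices, both $\max_{i,j}\|x_i-x_j\|$ and the norm of the sum of the $n+m$ operator values in \eqref{sweep}.

For $n=2$, $m=0$, $M=(2,-2)^\top$ and $S=MM^\top$, the sweep is a Douglas--Rachford step. If moreover $F_2=0$, then $R=\Id-(\Id+\frac12F_1)^{-1}$, $x_1=z-Rz$ and $x_2=z-2Rz$. Every firmly nonexpansive operator on $\mathcal H$ has this form \cite[Chapter 23]{BC}. So the lower bounds below apply to Douglas--Rachford sweeps.

\begin{dfn}
A \emph{method} chooses points $y^1,y^2,\ldots\in\X$, where $y^t$ is an arbitrary function of $R(y^1),\dots,R(y^{t-1})$. We denote by $\N(K,\eps)$ the least $T$ for which some method achieves $\min_{t\le T}\|R(y^t)\|\le\eps$ for every firmly nonexpansive $R$ with a zero in $K$.
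\end{dfn}

\begin{dfn}[\cite{RST}, up to a factor $2$ in the scale]
Label each internal node $v$ of a complete binary tree by a unit vector $g_v$ and a number $b_v$. A set $U\subseteq\X$ \emph{$\rho$-shatters} the tree if one can attach to each leaf a point $z\in U$ with the following property. At each ancestor $v$ of the leaf, $\ip{g_v}{z}\ge b_v+\rho$ if the leaf is in the right subtree of $v$, and $\ip{g_v}{z}\le b_v-\rho$ otherwise. The \emph{sequential fat-shattering dimension} $\sfat(U,\rho)$ of a nonempty set $U$ is the largest depth of a tree that it $\rho$-shatters. We put
\[
p(K)=\limsup_{\rho\to0}\frac{\log(1+\sfat(K,\rho))}{\log(1/\rho)}.
\]
\end{dfn}

Suppose that $D\B$ $\rho$-shatters a tree of depth $h$. Along a random path with signs $\omega_t$ and labels $g_t$ we get $h\rho\le\E\ip{\sum_t\omega_tg_t}{z}\le D\sqrt h$. Therefore
\begin{equation}\label{ball}
\sfat(D\B,\rho)\le D^2/\rho^2,\qquad\text{and}\qquad 0\le p(K)\le2 .
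\end{equation}

We use three classical inequalities.

\begin{fact}[Burkholder \cite{Burk}]\label{burk}
A real martingale $X_0,\dots,X_T$ satisfies, for every $\lambda>0$,
\[
\mathbb P\Big(\sum_t(X_t-X_{t-1})^2>\lambda^2\Big)\le3\,\E|X_T|/\lambda .
\]
\end{fact}

\begin{fact}[Talagrand; see {\cite[Section 8.6]{Ver}}]\label{tal}
If a random vector $Y$ satisfies $\E e^{\ip Yx}\le e^{\sigma^2\|x\|^2/2}$ for all $x$, then $\E\max_{z\in U}\ip Yz\le c\,\sigma\,w(U)$ for every finite set $U$.
\end{fact}

\begin{fact}[Urysohn's inequality and its reverse; see {\cite[Chapters 1 and 6]{AGM}}]\label{ury}
Every convex body $L\subseteq\mathbb R^d$ satisfies $\vol(L)^{1/d}\le c\,w(L)/d$. If $L$ is symmetric, there is a positive definite matrix $A$ with $\vol(AL)=1$ and $w(AL)\le c\,d\log(1+d)$.
\end{fact}

\section{Main results}
We first present the algorithm and bound its cost by the value of a geometric game. We then estimate this value and prove matching lower bounds.

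\subsection{Algorithm}
The following observation explains why we give up the norm inequality in \eqref{dev}.

\begin{prop}\label{barrier}
Let $0<\eps\le\eta^{3/2}/40$ and $z^*\in\mathbb R^2$. There is a firmly nonexpansive $R$ on $\mathbb R^2$ with $R(z^*)=0$ such that all sequences satisfying \eqref{dev} and $\|z^0-z^*\|=1$ obey
\[
\|R(z^k)\|>\eps\quad\text{and}\quad\|R(z^k+v^k)\|>\eps\qquad\text{for all }k\le\eta/(128\eps^2).
\]
\end{prop}
\begin{proof}
Take $z^*=0$, $\delta=2\eps$ and $R=\frac12(\Id-O)$, where $O$ is the rotation by $2\arcsin\delta$. Then $\|Ry\|=\delta\|y\|$ and $\ip{Ry}{y}=\|Ry\|^2$. Put
\[
u^k=\sqrt{\gamma_k/(1-\gamma_k)}\,v^k,\qquad a^k=2\sqrt{\gamma_k(1-\gamma_k)}\,R(z^k+v^k).
\]
Then $l_k=\|u^k-a^k\|$ and $\|u^{k+1}\|\le\sqrt{1-\eta}\,l_k$. Expanding the squares gives
\[
\|z^{k+1}\|^2+l_k^2=\|z^k\|^2+\|u^k\|^2 .
\]
Hence $\|z^k\|^2+\|u^k\|^2\le1$. By the Cauchy--Schwarz inequality, $\|z^k+v^k\|\le\gamma_k^{-1/2}$, and so $\|a^k\|\le2\delta$. By induction, $l_k$ and $\|u^k\|$ are at most $4\delta/\eta$. It follows that $l_k^2-\|u^k\|^2\le16\delta^2/\eta$ and $\|v^k\|\le4\delta\eta^{-3/2}\le1/5$. For $k\le\eta/(32\delta^2)$ we obtain $\|z^k\|^2\ge1/2$ and $\|z^k+v^k\|>1/2$.
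\end{proof}

Our evaluation points will be chosen by the following game.

\begin{dfn}
A \emph{$\rho$-cut at $y$} is a half-space $H=\{z:\ip{g}{z-y}\ge\rho\}$ with $\|g\|=1$. The \emph{cutting number} $\kappa(U,\rho)$ of $U\subseteq\X$ is defined recursively. It is $0$ if and only if $U$ is empty. It is at most $j+1$ if and only if there is $y\in\X$ such that $\kappa(U\cap H,\rho)\le j$ for every $\rho$-cut $H$ at $y$. A point at which every $\rho$-cut lowers the cutting number is a \emph{$\rho$-centre} of $U$.
\end{dfn}

Bounded sets have finite cutting numbers, by Lemmas \ref{centre} and \ref{calc}(ii) below. So every nonempty bounded set has a $\rho$-centre. A $\rho$-centre of a convex set $U$ is at distance less than $\rho$ from $U$, since otherwise some $\rho$-cut would contain $U$.

\begin{alg}\label{alg}
Splitting with a prior set.
\smallskip\hrule\smallskip
\noindent\textbf{Input:} the set $K$, an accuracy $\eps>0$ and an integer $k\ge1$.\\
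\textbf{Let:} $\rho=\sqrt k\,\eps$, $r=k\eps$ and $U_1=K+r\B$.
\begin{enumerate}
\item For $t=1,2,\dots$, while $U_t\neq\emptyset$, take a $\rho$-centre $y^t$ of $U_t$ and evaluate $a^t=R(y^t)$. If $a^t=0$, return $y^t$. Otherwise set
\[
U_{t+1}=\{z\in U_t:\ip{a^t}{y^t-z}\ge\rho\|a^t\|\}.
\]
\item Choose weights $\lambda_t\ge0$ with sum $1$ such that
\begin{equation}\label{cert}
\ell(z):=\sum_t\lambda_t\ip{a^t}{y^t-a^t-z}\le\rho^2/4\qquad\text{for all }z\in U_1 .
\end{equation}
\item Set $z^1=\sum_t\lambda_t(y^t-a^t)$. For $j=1,\dots,k$, evaluate $b^j=R(z^j)$ and set
\[
z^{j+1}=\tfrac1{j+1}z^1+\tfrac j{j+1}(z^j-2b^j).
\]
Return $z^k$.
\end{enumerate}
\hrule
\end{alg}

The cuts in Step 1 can be much deeper than monotonicity justifies, and they eventually discard the solution. Their purpose is to produce \eqref{cert}, which is an accuracy certificate in the sense of \cite{NOR}. Step 3 is Halpern's iteration. Its starting point need not be near a zero of $R$.

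\subsection{Convergence analysis}
The next proof combines the averaging argument for enlargements of monotone operators \cite{BSS} with the usual potential for Halpern's iteration \cite{Dia,PR}.

\begin{theorem}\label{upper}
Let $R$ be firmly nonexpansive with a zero $z^*\in K$. Then Algorithm \ref{alg} is well defined and returns a point $z$ with $\|R(z)\|\le\eps$. Consequently, for every integer $k\ge1$,
\[
\N(K,\eps)\le k+\kappa\big(K+k\eps\B,\sqrt k\,\eps\big).
\]
\end{theorem}
\begin{proof}
Step 1 uses at most $\kappa(U_1,\rho)$ evaluations. Suppose that it ends with the empty set. Then every $z\in U_1$ was discarded in some round $t$, so that
\[
\ip{a^t}{y^t-a^t-z}<\rho\|a^t\|-\|a^t\|^2\le\rho^2/4 .
\]
Thus the convex set $\{(\ip{a^t}{y^t-a^t-z}-\rho^2/4)_t:z\in U_1\}$ misses the nonnegative orthant. A separating hyperplane gives the weights of Step 2.

Put $\bar a=\sum_t\lambda_ta^t$, so that $\ell$ is affine with gradient $-\bar a$. Firm nonexpansiveness gives $\ell(z^*)\ge0$. Since $z^*+r\B\subseteq U_1$, \eqref{cert} implies $r\|\bar a\|\le\rho^2/4$. The point $\sum_t\lambda_ty^t=z^1+\bar a$ is within distance $\rho$ of $U_1$. Using $\eps\le\rho$, we obtain
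\begin{equation}\label{ab}
\|\bar a\|\le\eps/4,\qquad\ell(z^1)\le\rho^2/4+\rho\|\bar a\|+\|\bar a\|^2\le\tfrac9{16}\rho^2 .
\end{equation}

Let $\delta^j=z^1-(z^j-b^j)$. Monotonicity between $(z^j-b^j,b^j)$ and $(y^t-a^t,a^t)$, averaged with the weights $\lambda_t$, gives
\begin{equation}\label{enl}
\ip{b^j}{\delta^j}\le\ell(z^j-b^j)=\ell(z^1)+\ip{\bar a}{\delta^j}.
\end{equation}
By Step 3, $\delta^1=b^1$ and $(j+1)\delta^{j+1}=j\delta^j+jb^j+(j+1)b^{j+1}$. Therefore
\[
\delta^j-\delta^{j+1}=\tfrac1j\delta^{j+1}-\tfrac{j+1}jb^{j+1}-b^j=\tfrac1{j+1}\delta^j-\tfrac j{j+1}b^j-b^{j+1}.
\]
Pair the first expression with $b^{j+1}$ and the second with $b^j$. For $V_j=j\ip{b^j}{\delta^j}-j^2\|b^j\|^2$, monotonicity then yields
\[
V_{j+1}-V_j=j(j+1)\ip{b^{j+1}-b^j}{\delta^j-\delta^{j+1}}\ge0 .
\]
As $V_1=0$, we have $j\|b^j\|^2\le\ip{b^j}{\delta^j}$ for $j\le k$.

Let $\mu=\max_{j\le k}\sqrt j\,\|b^j\|$. The recursion gives $j\delta^j=2\sum_{i<j}ib^i+jb^j$. Since $2\sum_{i<j}\sqrt i+\sqrt j\le\frac43j^{3/2}$, it follows that $\|\delta^j\|\le\frac43\mu\sqrt k$. Now \eqref{ab} and \eqref{enl} give $\mu^2\le\frac9{16}\rho^2+\frac13\rho\mu$. Hence $\mu\le\rho$, and $\|b^k\|\le\rho/\sqrt k=\eps$.
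\end{proof}

\begin{rem}
One may continue from the output with \eqref{dev} and $v^k=0$. The iterates then converge weakly, and their residuals do not increase. If $K$ might be wrong, alternating the algorithm with an independent run of Halpern's iteration keeps the usual guarantee and at most doubles the number of sweeps.
\end{rem}

\subsection{Estimates of the cutting number}
A \emph{martingale in $U$} is a finite sequence $Z_t=Z_0+\sum_{s\le t}\omega_s\Delta_s$, $0\le t\le T$, with $Z_T\in U$. Here $Z_0$ is deterministic, the $\omega_s$ are independent uniform signs, and $\Delta_s\in\X$ depends only on $\omega_1,\dots,\omega_{s-1}$. Every map $Z_T:\{\pm1\}^T\to U$ defines one by conditional expectation. For nonempty $U$ put
\[
V(Z)=\sum_s\Delta_s\otimes\Delta_s,\qquad\Gamma(U,\rho)=\sup_Z\ \E\log\det\big(\Id+\rho^{-2}V(Z)\big).
\]
The starting point of a nearly optimal martingale is a good place to cut. This rule is a dimension-free relative of the method of inscribed ellipsoids \cite{TKE}. The device of joining two martingales by an initial step is familiar from \cite{Pisier}.

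\begin{lem}\label{centre}
For every nonempty set $U$, $\kappa(U,\rho)\le1+300\,\Gamma(U,\rho)$.
\end{lem}
\begin{proof}
Assume that $\Gamma(U,\rho)<\infty$. Take a martingale $Z$ in $U$ whose value is within $\tau=\frac1{298}-\frac1{300}$ of the supremum, and let $y=Z_0$. Let $H$ be a $\rho$-cut at $y$ with normal $g$, and let $Z'$ be any martingale in $U\cap H$. Then $\ip{g}{Z'_t-y}$ is a nonnegative martingale that starts at some $h\ge\rho$. By Fact \ref{burk}, $\ip{g}{V(Z')g}\le36h^2$ with probability at least $1/2$.

Form a martingale in $U$ that starts at $(y+Z_0')/2$, makes the step $\pm\Delta$ with $\Delta=(Z_0'-y)/2$, and then follows $Z'$ or $Z$. Zero steps make the lengths equal. The new step does not decrease the determinant on any path. On the branch of $Z'$ it multiplies the determinant by
\[
1+\ip{\Delta}{(\rho^2\Id+V(Z'))^{-1}\Delta}\ge1+\frac{\ip g\Delta^2}{\rho^2+\ip{g}{V(Z')g}} .
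\]
Since $\ip g\Delta=h/2$, the right side is at least $1+\frac1{148}\ge e^{1/149}$ with probability at least $1/2$. Taking the supremum over $Z'$, we get
\[
\Gamma(U,\rho)\ge\tfrac12\big(\Gamma(U,\rho)-\tau\big)+\tfrac12\big(\Gamma(U\cap H,\rho)+\tfrac1{298}\big).
\]
So every $\rho$-cut at $y$ either empties $U$ or lowers $\Gamma$ by at least $1/300$. As $\Gamma\ge0$, the claim follows by induction.
\end{proof}

\begin{lem}\label{calc}
The following estimates hold.
\begin{itemize}
\item[\rm(i)] $\Gamma(U+U',\rho)\le2\Gamma(U,\rho)+2\Gamma(U',\rho)$.
\item[\rm(ii)] $\Gamma(r\B,\rho)\le r^2/\rho^2$, and $\Gamma(r\B\cap E,\rho)\le d\log(1+r^2/\rho^2)$ if $\dim E=d$.
\item[\rm(iii)] If $s_i\ge\rho$ and $U=\{z:\sum_i|z_i|/s_i\le b\}$ in orthonormal coordinates, then $\Gamma(U,\rho)\le2\sum_i\log(s_i/\rho)+3\pi b$.
\item[\rm(iv)] $\Gamma(U,\rho)\le c\,w(U)/\rho$.
\end{itemize}
\end{lem}
\begin{proof}
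(i) Split the terminal value as $Z_T=Z_T'+Z_T''$ with $Z'_T\in U$ and $Z''_T\in U'$. Then $V(Z)\preceq2V(Z')+2V(Z'')$. The function $A\mapsto\log\det(\Id+A)$ is increasing and subadditive on positive semidefinite operators of finite rank.

(ii) We have $\E\tr V(Z)=\E\|Z_T\|^2-\|Z_0\|^2\le r^2$. Use $\log\det(\Id+A)\le\tr A$ for the first bound and Jensen's inequality for the second.

(iii) Let $V_{ii}$ be the diagonal entries of $V(Z)$. By Hadamard's inequality, the log-determinant is at most $\sum_i[2\log(s_i/\rho)+\log(1+V_{ii}/s_i^2)]$. By Fact \ref{burk},
\[
\E\log\Big(1+\frac{V_{ii}}{s_i^2}\Big)=\int_0^\infty\frac{2\lambda}{s_i^2+\lambda^2}\,\mathbb P(V_{ii}>\lambda^2)\,d\lambda\le\frac{3\pi\,\E|(Z_T)_i|}{s_i}.
\]

(iv) Let $A_t=\rho^2\Id+\sum_{s\le t}\Delta_s\otimes\Delta_s$, $x_t=\ip{\Delta_t}{A_{t-1}^{-1}\Delta_t}$ and $\nu_t=A_{t-1}^{-1}\Delta_t/\sqrt{1+x_t}$. The Sherman--Morrison formula gives $\nu_t\otimes\nu_t=A_{t-1}^{-1}-A_t^{-1}$. Hence $\sum_t\nu_t\otimes\nu_t\preceq\rho^{-2}\Id$ on every path. Since $\cosh x\le e^{x^2/2}$, the vector $Y=\sum_t\omega_t\nu_t$ satisfies the hypothesis of Fact \ref{tal} with $\sigma=1/\rho$. Finally, $\log(1+x)\le x/\sqrt{1+x}$ gives
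\[
\E\log\det(\Id+\rho^{-2}V(Z))=\E\sum_t\log(1+x_t)\le\E\sum_t\ip{\nu_t}{\Delta_t}=\E\ip{Y}{Z_T}\le c\,w(U)/\rho .\qedhere
\]
\end{proof}

To bring in the shattering dimension we use the expert construction of \cite{BPS,RST}. A \emph{predictor} reads unit vectors $g_1,g_2,\dots$ and outputs a number after each of them.

\begin{lem}\label{pred}
Let $\emptyset\ne U\subseteq D\B$, $0<s\le D$ and $T\ge1$. There is a family of at most $(4TD/s)^{\sfat(U,s)}$ predictors with the following property. For all $z\in U$ and all $g_1,\dots,g_T$, some member outputs $\ip{g_t}{z}$ with error at most $2s$ for every $t$.
\end{lem}
\begin{proof}
A predictor keeps a set $U'$, initially $U$. Given $g$, it considers the slices $U'_j=\{z\in U':2js\le\ip gz<2(j+1)s\}$. At most $3D/s$ indices $j$ can occur. Two slices with $|j-j'|\ge2$ cannot both have the same dimension $\sfat(\cdot,s)$ as $U'$, since their trees could be joined under a new root. So the slices of full dimension correspond to values in an interval of length $4s$. By default, the predictor outputs the midpoint of this interval and keeps $U'$.

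A predictor is specified by a list of at most $\sfat(U,s)$ pairs $(t,j)$. In a listed round $t$ it outputs $(2j+1)s$ and replaces $U'$ by $U'_j$. Given $z$, list the rounds in which the slice containing $z$ has smaller dimension than $U'$, with the index of that slice. This list is short enough, and its predictor has the required accuracy.
\end{proof}

In the next proof, Case 1 follows the idea of the upper bound in \cite{BGMM}. The halving argument in Case 2 is that of Milman and Pisier \cite{MP}.

\begin{lem}\label{expo}
Let $q>p(K)$. There is a constant $c_K$, depending only on $K$ and $q$, such that
\[
\kappa(K+r\B,\rho)\le c_K\big(\rho^{-q}+r^2/\rho^2\big)\log^2(1/\rho)\qquad(0<\rho\le\tfrac12,\ 0\le r\le1).
\]
\end{lem}
\begin{proof}
Choose $D\ge1$ with $K+\B\subseteq D\B$. Put $U=K+r\B$ and $\Lambda=\log(1/\rho)$. We allow $c_K$ to change from line to line.

\emph{Case 1: $q\ge1$.} Let $T=\kappa(U,\rho)-1$. By Lemmas \ref{centre} and \ref{calc}(ii), $T\le300D^2/\rho^2$. We cut $U$ at random $T$ times. By the definition of $\kappa$, at every point there is a $\rho$-cut that lowers the cutting number of the current set by at most one. In each round we generate $J=\lceil4D^2/\rho^2\rceil$ such cuts of the current set. The $i$th has normal $g_i$ and is taken at $y_i$, where $y_1=0$ and $y_{i+1}=y_i+\rho g_i/2$. We then apply one of the $J$ cuts, chosen uniformly. After $T$ rounds the set is still nonempty.

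For $z\in U$ call $\nu_i(z)=\rho-\ip{g_i}{z-y_i}$ the violation of the $i$th cut. It is at most $2D$, because the cut meets $U$. Summing the identities
\[
\|y_{i+1}-z\|^2=\|y_i-z\|^2-\rho\ip{g_i}{z-y_i}+\rho^2/4
\]
shows that $\frac1J\sum_i\nu_i(z)\ge\rho/2$ in every round. Let $\mathcal S$ be the set of numbers $2^j\rho/4\le2D$ with $j\ge0$. Every $\nu\le2D$ satisfies $\nu\le\rho/4+\sum_{s\in\mathcal S}s\,\mathbf 1[\nu\ge s]$. Let $z$ be a point that survives all $T$ rounds. It follows that for some $s\in\mathcal S$ the fractions of cuts with $\nu_i(z)\ge s$, summed over the rounds, add up to at least
\[
x_s=\frac{T\rho}{4s|\mathcal S|}.
\]

Apply Lemma \ref{pred} to $K$ and to $r\B$, with scale $s/16$ and horizon $TJ$, and add the outputs. This gives a family $\mathcal P_s$ of predictors for $U$ with error at most $s/4$. By \eqref{ball},
\[
\log|\mathcal P_s|\le c_K\Lambda(s^{-q}+r^2/s^2).
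\]
Feed the predictors all generated normals. Say that a predictor \emph{flags} a cut if the predicted violation is at least $s/2$. The predictor that tracks the surviving point flags no applied cut, and its flagged fractions add up to at least $x_s$.

For a fixed predictor, the flagged fraction $\psi_t$ of round $t$ is determined before the random choice in that round. Since $(1-\psi)e^\psi\le1$, the indicator that no applied cut is flagged, multiplied by $\exp(\sum_t\psi_t)$, has expectation at most one. A union bound gives $1\le\sum_{s\in\mathcal S}|\mathcal P_s|e^{-x_s}$. Hence, for some $s\in[\rho/4,2D]$,
\[
T\le\frac{4s|\mathcal S|}{\rho}\log(|\mathcal S||\mathcal P_s|)\le c_K\Lambda^2\,\frac s\rho\Big(1+s^{-q}+\frac{r^2}{s^2}\Big)\le c_K\Lambda^2\Big(\rho^{-q}+\frac{r^2}{\rho^2}\Big).
\]

\emph{Case 2: $q<1$.} By Lemmas \ref{centre} and \ref{calc}(i), (ii), it suffices to prove $\Gamma(K,\rho)\le c_K\rho^{-q}\Lambda^2$. Neither $\Gamma$ nor $\sfat$ changes when the ambient space is enlarged, so let $\X$ be infinite-dimensional.

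Let $\dim E=d$. Apply Lemma \ref{pred} to an orthonormal basis of $E$, with $s=d^{-1/q}$. Since $q>p(K)$, we have $\sfat(K,s)\log(4dD/s)\le c_Kd$. So $P_E(K-K)$ is covered by $c_K^d$ cubes of side $8s$.

Let $d_0$ be the least power of two with $d_0\ge\rho^{-q}$, and fix a martingale $Z$ in $K$. The values of $Z-Z_0$ lie in a subspace $X$ whose dimension $d_1\ge d_0$ is a power of two. They belong to the symmetric convex body
\[
L=\overline{(K-K)\cap X}+d_1^{-1/q}(\B\cap X)\subseteq3D\B .
\]
The covering above shows that
\begin{equation}\label{vol}
\vol(P_EL)^{1/d}\le c_Kd^{-1/q}\qquad\text{for all }E\subseteq X\text{ with }\dim E=d .
\end{equation}

Let $\tilde L$ be a projection of $L$ of dimension $2d$, and take $A$ for $\tilde L$ from Fact \ref{ury}. Let $F$ be spanned by eigenvectors for the $d$ largest eigenvalues of $A$, and let $\lambda$ be the least of these. Let $F'$ be spanned by the remaining eigenvectors. By Fact \ref{ury} and \eqref{vol},
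\[
1=\vol(A\tilde L)\le\vol(P_FA\tilde L)\,\vol(P_{F'}A\tilde L)\le(c\log(2d))^d\,(c_K\lambda d^{-1/q})^d .
\]
Consequently,
\[
w(P_FL)\le w(A\tilde L)/\lambda\le c_Kd^{1-1/q}\log^2(2d).
\]
Start with $\tilde L=L$, and repeat with $P_{F'}L$ until the remaining subspace $E$ has dimension $d_0$. Then $L\subseteq P_EL+L'$, where $L'$ is the sum of the sets $P_FL$. Width is additive and $1-1/q<0$, so $w(L')\le c_K\rho^{1-q}\Lambda^2$. Lemma \ref{calc}(i), (ii), (iv) now bounds the value of $Z$ by $c_K\rho^{-q}\Lambda^2$.
\end{proof}

\subsection{Lower bounds}
Smoothing a maximum of affine functions by a gradient map mixes pieces that are tied. One then needs gaps between the pieces to keep the later ones hidden \cite{GN}. The following nonsymmetric smoothing gives priority to the earlier pieces and needs no gaps.

Let $f_1,f_2,\dots$ be affine functions with gradients $G_1,G_2,\dots$. For $y\in\X$ and $\lambda$ in the unit simplex of $\mathbb R^t$ put
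\[
\pi_i(y,\lambda)=f_i(y)+\sum_{i<j\le t}\|G_i-G_j\|^2\lambda_j,\qquad i\le t.
\]
Call $\lambda$ an \emph{equilibrium at $y$} if it is supported on the indices where $\pi_i(y,\lambda)$ is largest. Equilibria exist by Brouwer's theorem. Define $R_t(y)=\sum_i\lambda_iG_i$ for an equilibrium $\lambda$.

\begin{lem}\label{smooth}
Each $R_t$ is well defined and firmly nonexpansive. Suppose that $f_{T+1}=0$, and that points $y^1,\dots,y^T,z^*$ satisfy
\begin{equation}\label{resist}
f_j(y^t)\le f_t(y^t)\quad(t<j\le T+1),\qquad f_t(z^*)\le-\|G_t\|^2\quad(t\le T).
\end{equation}
Then $R=R_{T+1}$ vanishes at $z^*$, and for $t\le T$,
\[
R(y^t)=R_t(y^t)\in\conv\{G_1,\dots,G_t\},\qquad\ip{R(y^t)}{y^t-z^*}\ge f_t(y^t).
\]
\end{lem}
\begin{proof}
Let $\lambda,\lambda'$ be equilibria at $y,y'$, and put $\theta=\lambda-\lambda'$. Then $\sum_i\theta_i(\pi_i(y,\lambda)-\pi_i(y',\lambda'))\ge0$. Since $\sum_i\theta_i=0$, we have
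\[
\sum_{i<j}\theta_i\theta_j\|G_i-G_j\|^2=-\Big\|\sum_i\theta_iG_i\Big\|^2 .
\]
Thus $\ip{\sum_i\theta_iG_i}{y-y'}\ge\|\sum_i\theta_iG_i\|^2$. For $y=y'$ this shows that $R_t$ is well defined, and in general it is firm nonexpansiveness.

By the second part of \eqref{resist}, the unit mass at $T+1$ is an equilibrium at $z^*$. So $R(z^*)=0$. Now let $\lambda$ be an equilibrium at $y^t$ for $f_1,\dots,f_t$, and extend it by zeros. This does not change $\pi_1,\dots,\pi_t$. For $j>t$ we have $\pi_j=f_j(y^t)\le f_t(y^t)=\pi_t$. So the extension is an equilibrium, and $R(y^t)=R_t(y^t)$. Finally, $\sum_{i<j}\lambda_i\lambda_j\|G_i-G_j\|^2\le\sum_i\lambda_i\|G_i\|^2$ gives
\[
f_t(y^t)\le\sum_i\lambda_i\pi_i\le\sum_i\lambda_i\big(f_i(y^t)-f_i(z^*)\big)=\ip{R(y^t)}{y^t-z^*}.\qedhere
\]
\end{proof}

An adversary may therefore choose $f_t$ after seeing the query $y^t$, and answer $R_t(y^t)$. If \eqref{resist} holds at the end with some $z^*\in K$, all answers are values of a single admissible operator. We use two adversaries. The first works for any $K$.

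\begin{lem}\label{lowtree}
There is an absolute constant $c_0$ with the following property. Let $K\subseteq D\B$, $0<\rho\le D$, $T\ge1$ and $\sfat(K,\rho)\ge c_0T\log(2D/\rho)$. Given points $y^1,\dots,y^T$ one at a time, one can respond with orthonormal vectors $e_1,\dots,e_T$ such that $e_t\perp y^1,\dots,y^t$, and such that some $z^*\in K$ has $\ip{e_t}{z^*}\ge\rho/2$ for all $t$. Moreover, $\N(K,\eps)>T$ for $\eps<\rho/(4\sqrt T)$.
\end{lem}
\begin{proof}
Fix a shattered tree of depth $\sfat(K,\rho)$, with a point of $K$ at each leaf. We keep a node $v$, a nonempty set $\Omega$ of leaves below $v$, and a subspace $E$ with an orthonormal basis. Initially these are the root, all leaves, and $\{0\}$. The \emph{density} is the fraction of the leaves below $v$ that belong to $\Omega$.

Whenever a vector $u$ joins the basis, we divide $[-D,D]$ into $J=\lceil2D\sqrt{2T}/\rho\rceil$ equal intervals. We keep the leaves whose value $\ip uz$ lies in the most popular interval. This divides the density by at most $J$. We shall always have $\dim E\le2T$, so the points of $\Omega$ satisfy
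\begin{equation}\label{diam}
\|P_E(z-z')\|\le\rho .
\end{equation}

Given $y^t$, first extend $E$ to contain it. While one child of $v$ carries more than $3/4$ of $\Omega$, move to that child and discard the other leaves. Each such move multiplies the density by at least $3/2$. When this stops, both children carry at least $1/4$ of $\Omega$. Let $g=P_{E^\perp}g_v$. By \eqref{diam}, $\ip g{z-z'}\ge\rho$ for all points $z$ of $\Omega$ on the right and $z'$ on the left. So, for a suitable sign and a suitable child, $e_t=\pm g/\|g\|$ satisfies $\ip{e_t}z\ge\rho/2$ at all points of $\Omega$ below that child. Move to that child, which at most halves the density, and add $e_t$ to the basis.

The density never exceeds one. Hence $T$ rounds take at most $T+T\log_{3/2}(2J^2)$ moves. By \eqref{ball}, $T\le D^2/\rho^2$. So for large $c_0$ the number of moves is less than the depth, and we never reach a leaf. Let $z^*$ be the point at any remaining leaf.

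For the last claim, let $\beta=\rho/4$ and $f_t(x)=\beta^2-\beta\ip{e_t}x$. Then $f_j(y^t)=\beta^2$ for $t\le j\le T$, and $f_t(z^*)\le-\beta^2$. So \eqref{resist} holds. Each $R(y^t)$ is a convex combination of $t$ orthogonal vectors of norm $\beta$, and hence $\|R(y^t)\|\ge\beta/\sqrt T$.
\end{proof}

The second adversary avoids the logarithm when $K$ contains a box. It bisects the coordinates in the manner of \cite{NY}.

\begin{lem}\label{lowbox}
Let $e_1,\dots,e_d$ be orthonormal, let $J_1,\dots,J_d$ be positive integers, and let $\beta>0$. Suppose that $K$ contains every $\sum_i\zeta_ie_i$ with $|\zeta_i|\le4^{J_i+1}\beta$. If $1\le T\le\sum_iJ_i$ and $\eps<\beta/(2\sqrt T)$, then $\N(K,\eps)>T$.
\end{lem}
\begin{proof}
Put $\beta_j=4^j\beta$, $\alpha_0=-\beta^2$, and $\alpha_j=\beta_j^2$ for $j\ge1$. Each coordinate has a position $\zeta_i$ and a level $j_i$, initially $0$ and $J_i$. Let
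\[
h_i(x)=\beta_{j_i}|\ip{e_i}x-\zeta_i|+\alpha_{j_i}.
\]
Given $y^t$, choose $i$ maximizing $h_i(y^t)$. Let $j=j_i$, and let $\sigma=\pm1$ be a sign of $\ip{e_i}{y^t}-\zeta_i$. Define
\[
f_t(x)=\beta_j\sigma(\ip{e_i}x-\zeta_i)+\alpha_j .
\]
If $j\ge1$, replace $\zeta_i$ by $\zeta_i-3\sigma\beta_j$ and $j_i$ by $j-1$. After $T$ rounds let $z^*=\sum_i\zeta_ie_i$. Then $|\zeta_i|\le4\beta_{J_i}$, so $z^*\in K$.

An update does not increase $h_i$ anywhere, because $3\beta_{j-1}\beta_j+\alpha_{j-1}\le\alpha_j$. Also, $f_t\le h_i$ at the time $f_t$ is defined, with equality at $y^t$. At that time some level is still positive, so $f_t(y^t)\ge\beta^2$. This gives the first part of \eqref{resist}. After an update at level $j\ge1$, the position moves by at most $3\sum_{l<j}\beta_l\le\beta_j$ in total. Hence $f_t(z^*)\le-2\beta_j^2+\beta_j^2=-\beta_j^2$. At level $0$ we have $f_t(z^*)=-\beta^2$. This gives the second part.

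The final functions $h_i$ show that
\[
\beta\max_i|\ip{e_i}{y^t-z^*}|\le f_t(y^t)+\beta^2\le2f_t(y^t).
\]
By Lemma \ref{smooth}, $\sum_i|\ip{e_i}{R(y^t)}|\ge\beta/2$. At most $T$ terms of this sum are nonzero, so $\|R(y^t)\|\ge\beta/(2\sqrt T)$.
\end{proof}

\subsection{The optimal complexity}
We can now prove the two main theorems.

\begin{theorem}\label{thmA}
For every nonempty bounded closed convex subset $K$ of a real Hilbert space,
\[
\limsup_{\eps\to0}\frac{\log\N(K,\eps)}{\log(1/\eps)}=\frac{2p(K)}{p(K)+2}.
\]
\end{theorem}
\begin{proof}
Write $p=p(K)$. If $p=2$, the upper bound follows from the rate $D/k$ of Halpern's iteration. Otherwise fix $q\in(p,2)$ and let $k=\lceil\eps^{-2q/(q+2)}\rceil$. For small $\eps$, the numbers $\rho=\sqrt k\,\eps$ and $r=k\eps$ satisfy $\rho\le1/2$, $r\le1$, $\rho^{-q}\le k$ and $r^2/\rho^2=k$. Theorem \ref{upper} and Lemma \ref{expo} give $\N(K,\eps)\le c_Kk\log^2(1/\eps)$. Now let $q\downarrow p$.

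For the lower bound we may assume $p>0$. Take a sequence $\rho\to0$ along which $\sfat(K,\rho)=\rho^{-p+o(1)}$. Lemma \ref{lowtree} applies with $T=\rho^{-p+o(1)}$ and $\eps=\rho/(5\sqrt T)=\rho^{1+p/2+o(1)}$. It gives $\N(K,\eps)>T=\eps^{-2p/(p+2)+o(1)}$.
\end{proof}

Let $I$ be finite or countable. A \emph{separable body} is a bounded set of the form
\[
K=\Big\{z\in\ell_2(I):\sum_i\varphi_i(|z_i|)\le1\Big\},
\]
where each $\varphi_i:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\varphi_i(0)=0$.

\begin{theorem}\label{thmB}
Let $K$ be a separable body and $\eps>0$. Let $k_*$ be the least integer $k\ge1$ with
\begin{equation}\label{kstar}
\sum_i\log\Big(1+\frac{z_i^2}{k\eps^2}\Big)\le k\qquad\text{for all }z\in K .
\end{equation}
Then $k_*/c\le\N(K,\eps)\le c\,k_*$, where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $k=k_*$, $\rho=\sqrt k\,\eps$ and $r=k\eps$. Put $t_i=\max\{t\ge0:\varphi_i(t)\le1/(2k)\}$ and $s_i=\max(t_i,\rho)$. By convexity, $|z_i|\le t_i(1+2k\varphi_i(|z_i|))$ for $z\in K$.

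By \eqref{kstar}, a point of $K$ has fewer than $2k$ coordinates larger than $\rho$ in absolute value. Any $2k$ or fewer of the numbers $t_i$, completed by zeros, form a point of $K$. So fewer than $2k$ of them exceed $\rho$, and \eqref{kstar} gives $2\sum_i\log(s_i/\rho)\le k$.

Write $z\in K$ as $u+v$, where $u$ keeps the coordinates with $|z_i|>\rho$. Then $\sum_i|u_i|/s_i\le4k$. Since $\log(1+x)\ge x/2$ on $[0,1]$, we also have $\|v\|^2\le2k\rho^2=2r^2$. Therefore
\[
K+r\B\subseteq\Big\{u:\sum_i|u_i|/s_i\le4k\Big\}+3r\B .
\]
Lemma \ref{calc}(i)--(iii) gives $\Gamma(K+r\B,\rho)\le ck$. Now apply Lemma \ref{centre} and Theorem \ref{upper}.

\emph{Lower bound.} Since $\N\ge1$, we may assume that $k=k_*-1\ge2048$. Put $\rho=\sqrt k\,\eps$ and $\beta=\rho/16$. There is a finitely supported $z\in K$ with $\sum_i\log(1+z_i^2/\rho^2)>k$.

To each coordinate with $|z_i|\ge\rho$ assign its basis vector and the integer $J\ge1$ with $4^{J-1}\rho\le|z_i|<4^J\rho$. It contributes at most $3J$ to the sum. Group the other coordinates into blocks of squared norm in $[\rho^2,2\rho^2)$ and one remainder of squared norm less than $\rho^2$. To each block assign the normalized restriction of $z$ and $J=1$. A block contributes at most $2$ to the sum, and the remainder at most $1$.

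We obtain an orthonormal system with $\sum J\ge(k-1)/3$. The box of Lemma \ref{lowbox} lies in $K$, because its points are coordinatewise at most $|z|$ in absolute value. That lemma, with $T=\lfloor k/2048\rfloor$, gives $\N(K,\eps)>T$.
\end{proof}

\section{Applications}
\subsection{Explicit rates}
Theorem \ref{thmB} gives the following complexities for $\eps\le1$. The constants are absolute, except that they depend on $\alpha>0$ in the second row.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
$K$ & $\sup_{z\in K}\sum_i\log(1+z_i^2/\rho^2)$ & $\N(K,\eps)$\\
\hline
unit $\ell_p$ ball in $\ell_2$, $1\le p\le2$ & $\asymp\rho^{-p}$ for $\rho\le1$ & $\asymp\eps^{-2p/(p+2)}$\\
$\{z:\sum_ii^{2\alpha}z_i^2\le1\}$ & $\asymp\rho^{-2/(2\alpha+1)}$ for $\rho\le1$ & $\asymp\eps^{-1/(1+\alpha)}$\\
unit ball of $\mathbb R^d$, $\eps\le1/d$ & $=d\log(1+1/(d\rho^2))$ & $\asymp d\log(2/(d\eps))$\\
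\hline
\end{tabular}
\end{center}
The lower estimates in the middle column come from vectors whose nonzero coordinates are equal. The first upper estimate follows from $\log(1+x^2)\le x^p$, and the third from concavity. For the second, let $j=\lceil\rho^{-2/(2\alpha+1)}\rceil$. The $i$th term is then at most $2\alpha\max\{0,\log(j/i)\}+j\,i^{2\alpha}z_i^2$, and these bounds add up to at most $(2\alpha+1)j$.

Thus an $\ell_1$ bound on the solution gives the rate $k^{-3/2}$, and smoothness of order $\alpha$ gives $k^{-1-\alpha}$. No regularity of the operators is needed. The $\ell_1$ ball of $\ell_2$ is not compact, so metric entropy cannot replace $\sfat$ in Theorem \ref{thmA}.

For any $K$, Theorem \ref{upper} and Lemmas \ref{centre} and \ref{calc} also give
\[
\N(K,\eps)\le c\big(1+(w(K)/\eps)^{2/3}\big).
\]
If a fixed point lies in the convex hull of $P\ge2$ stored points of $D\B$, the residual after $k$ sweeps is therefore $O(D\sqrt{\log P}\,k^{-3/2})$.

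\subsection{Problems on the simplex}
In the Markowitz problem of \cite{Fu}, the solution $x^*$ of \eqref{ABC} lies in the unit simplex $\Sigma$ of $\mathcal H=\mathbb R^d$. The fixed point of the sweep also contains dual variables, about which little is known. The constraint on $x^*$ can still be exploited.

Let $b\ge1$ bound the norms of operator values at $x^*$ that add up to zero. Multiply all operators by $\tau\in(0,1]$, which preserves the assumptions and the solutions. Choose $\zeta\in\mathbb R^{n-1}$ with $M\zeta=S_0e$. By \eqref{sweep}, $R$ has a zero within distance $c_1\tau b$ of $(\zeta_1x^*,\dots,\zeta_{n-1}x^*)$, where $c_1$ depends only on the matrices. Take
\[
\tau=\frac1{b\sqrt k},\qquad\eps=k^{-3/2},\qquad K=\{(\zeta_1x,\dots,\zeta_{n-1}x):x\in\Sigma\}+c_1k^{-1/2}\B .
\]
Then $\rho=1/k$ and $r=k^{-1/2}$. The first summand of $K$ lies in an $\ell_1$ ball of radius $\|\zeta\|$ with respect to an orthonormal system. So Lemma \ref{calc} gives $\Gamma(K+r\B,\rho)=O(k)$.

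After $O(k)$ sweeps we therefore have $\max_{i,j}\|x_i-x_j\|=O(k^{-3/2})$, and the sum of the unscaled operator values is $O(b/k)$. The constants depend only on the matrices, and not on $d$. For the same two errors, Halpern's bound gives $O((1+\tau b)/k)$ and $O((1/\tau+b)/k)$.

\subsection{Convex minimization}
\begin{cor}\label{cvx}
Let $\N_0(K,\rho)$ be the least number of value and subgradient queries with which a deterministic method finds a $\rho$-minimizer over $K$ of every convex $1$-Lipschitz function on $\X$. Then
\[
\limsup_{\rho\to0}\frac{\log(1+\N_0(K,\rho))}{\log(1/\rho)}=p(K).
\]
\end{cor}
\begin{proof}
Run Step 1 of Algorithm \ref{alg} with $U_1=K$ and subgradients $a^t$ of the objective $f$. In some round, either $a^t=0$ or a minimizer $z^*$ is discarded. In both cases $f(y^t)-f(z^*)\le\ip{a^t}{y^t-z^*}\le\rho$. All queries are within $\rho$ of $K$, so the projection of the best query is a $2\rho$-minimizer. Lemma \ref{expo} gives the upper bound.

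For the lower bound, regard the output as the last query $y^T$, and take $f=\max_t(-\ip{e_t}{\cdot})$ with the vectors of Lemma \ref{lowtree}. At $y^t$ the maximum is attained among the first $t$ pieces, so the answers can be given online. Moreover $f(y^T)\ge0$, while $f(z^*)\le-\rho/2$.
\end{proof}

\begin{rem}
Sridharan asked whether the ordinary fat-shattering dimension determines the complexity of convex minimization; see \cite[Section 1]{BGMM}. In this dimension all nodes of a level carry the same label. The answer is negative. Take orthonormal vectors $e_v$ indexed by the internal nodes of a binary tree of depth $h$. Let $K$ be the convex hull of the $2^h$ points $z_\omega=\sum_{t\le h}\omega_te_{\omega_1\dots\omega_{t-1}}$. Then $\sfat(K,1)\ge h$, so the proof above gives $\N_0(K,1/4)\ge h/(c\log h)$ for large $h$.

Suppose that $d$ unit vectors are $\rho$-shattered by $K$ in the ordinary sense, and let $E$ be their span. By convexity, the image of $K$ under the $d$ functionals contains a cube of side $2\rho$. Hadamard's inequality and Fact \ref{ury} give $\rho d\le c\,w(P_EK)$. Since $\sum_v\|P_Ee_v\|^2=d$, at most $h^2d^2$ nodes have $\|P_Ee_v\|\ge1/(h\sqrt d)$. Truncate each $z_\omega$ after the last such node on its path. This changes $P_Ez_\omega$ by at most $1/\sqrt d$, and leaves at most $2h^2d^2+1$ different vectors, of norm at most $\sqrt h$. Hence $w(P_EK)\le1+c\sqrt{h\log(2hd)}$. At any fixed margin, the ordinary dimension is thus only $O(\sqrt{h\log h})$.
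\end{rem}

\end{document}
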